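# Superpolynomial Lower Bounds for Linear Time-Coordination Controllers over Digraphs Connected in an Integral Sense

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a linear controller can coordinate $n$ UAVs when the communication digraph contains a $\delta$-spanning tree in every window of length $T$. The controller may have any finite order and arbitrarily large gains. Its coefficients may depend on time, on the label of the vehicle, and on the labels of its current neighbors. A vehicle that hears nobody must keep the desired pace. For every fixed ratio $\delta/T<1$, we show that no such controller guarantees a convergence rate above $2^{-\Omega(\sqrt n)}/T$. For cooperative controllers, whose states only move toward one another, the bound becomes $2^{-\Omega(n)}/T$. The second bound is sharp up to the constant in the exponent: we construct a cooperative controller, with $2^n$ states per vehicle, that guarantees the rate $2^{-n}/(18nT)$.

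## I. INTRODUCTION

In coordinated path following, each UAV tracks a point that moves along a preplanned trajectory. The position of that point is set by a virtual time, and simultaneous arrival is obtained by bringing the virtual times into agreement. Since a mission has finite duration, the speed of agreement matters.

Linear time-coordination laws for bidirectional networks connected in an integral sense were analyzed in [1], [2]. Kang, Kaminer, Cichella, and Hovakimyan [3] extended the analysis to digraphs and proved exponential convergence of a second-order linear law. Whatever the gains, the rate certified by their Theorem 1 is at most

$$
\frac{1}{6n^2T}\left(\frac{\delta}{e(n-1)T}\right)^{n}. \tag{1}
$$

Guarantees of size $n^{-O(n)}$ also appear for equal-neighbor averaging over changing rooted digraphs [4], [5]. Nonlinear algorithms do far better. The amortized midpoint algorithm [6] halves the disagreement every $n-1$ rounds, which is asymptotically optimal [7]. This raises the question of whether a better *linear* design could replace (1) by an inverse polynomial. Candidates include higher-order filters, auxiliary messages, scheduled gains, and a different gain on every link.

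The lower bounds known to us do not settle this question. The exponential bounds in [5], [8] concern the equal-neighbor rule, and the one in [9] concerns the simple random walk on an evolving graph. The obstruction to acceleration in [10] applies to a specific algorithmic form under a spectral bound on the network. The bound in [7] covers all algorithms but is linear in $n$. The closest result is that of Olshevsky and Tsitsiklis [11]. They proved an $\Omega(n^2)$ bound for smooth averaging algorithms with one scalar state per agent on undirected graphs, and asked how much additional memory can help.

We treat linear controllers with any finite number of states and distinguishable vehicles. Their coefficients may depend on time and on the current neighbor set, and an isolated vehicle must keep its pace. There are three contributions.

1. For fixed $\delta/T<1$, every such controller needs time $2^{\sqrt n/6-O(1)}\,T$ to guarantee that the coordination error falls below a quarter of its initial value (Theorem 1).
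2. If the controller is cooperative, it needs time $2^{n/36-O(1)}\,T$ (Theorem 2).
3. A time-invariant cooperative controller with $2^n$ states per vehicle guarantees the rate $2^{-n}/(18nT)$ for every $\delta\in(0,T]$ (Theorem 3).

Thus linear controllers can improve (1) to a single exponential, but not to an inverse polynomial. The networks in the lower bounds have a permanent leader, bounded in-degree, and a dwell time independent of $n$.

The construction hides the route to the leader behind layers that switch on geometrically increasing time scales. Its analysis borrows two tools. The signed measures in Theorem 1 are dual witnesses of the kind used to bound the approximate degree of Boolean functions [12], combined in the spirit of hardness amplification [13]. The recursion in Theorem 2 is of Derrida–Retaux type [14].

Section II fixes notation, and Section III defines the controllers. Section IV proves the lower bounds. Section V gives the faster controller, and Section VI concludes.

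## II. PRELIMINARIES

### A. Graph Theory

A *network* assigns to every node $i\in\{1,\dots,n\}$ a neighborhood $\mathcal N_i(t)\not\ni i$ that is measurable in $t\ge0$. If $j\in\mathcal N_i(t)$, we say that $i$ *hears* $j$, or that the link $(i,j)$ is on.

A link is a $\delta$-*link* of the window $[t,t+T]$ if it is on for a total time of at least $\delta$ in that window. The window contains a $\delta$-*spanning tree* if information from some node can reach all the others along $\delta$-links.

For a vector $x$, let $\operatorname{diam}x=\max_ix_i-\min_ix_i$.

### B. Signed Measures

A signed measure $\nu$ on a finite set is a real function on that set. Its mass is $\sum\nu$, and its norm is $\|\nu\|=\sum|\nu|$. Both are multiplicative under products of measures. For any function $f$, one has $|\int f\,d\nu|\le\|\nu\|\max|f|$.

## III. LINEAR TIME-COORDINATION FRAMEWORK

Let $\gamma_i(t)$ be the virtual time of the $i$th UAV, and let $\dot\gamma_d$ be the desired pace. We consider the undisturbed case, in which the path-following errors vanish, $\dot\gamma_d$ is constant, and every vehicle starts at that pace. Define the offsets

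$$
x_i(t)=\gamma_i(t)-\dot\gamma_d\,t .
$$

The fleet is synchronized when $\operatorname{diam}x(t)=0$. Fix $0<\delta\le T$.

**Assumption 1.** Every window $[t,t+T]$, $t\ge0$, contains a $\delta$-spanning tree.

**Assumption 2.** The $i$th UAV has a state $z_i$ of any finite dimension, and

$$
\dot z_i=\sum_{j=1}^nF_{ij}\big(t,\mathcal N_i(t)\big)z_j,\qquad z_i(0)=G_i\,x_i(0),\qquad x_i(t)=C_i(t)z_i(t). \tag{2}
$$

The matrices $F_{ij}(t,N)$ are locally integrable in $t$ and vanish unless $j\in N\cup\{i\}$.

**Assumption 3.** A UAV that hears nobody during $[0,t]$ has $x_i(t)=x_i(0)$.

A network satisfying Assumption 1 is *admissible*. This is the connectivity condition of [3], with $T$ and $\delta$ uniform in time as in their rate estimate. A *linear controller* is one that satisfies Assumptions 2 and 3. It may be designed with knowledge of $n$, $T$, and $\delta$.

A linear controller is *cooperative* if the following hold:

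- the block matrix $F=[F_{ij}]$ always has nonnegative off-diagonal entries and zero row sums;
- each $G_i$ is a vector of ones;
- each $C_i(t)$ is a probability vector.

*Remark 1.* The law of [3] reads

$$
\ddot x_i=-b\dot x_i-a\sum_{j\in\mathcal N_i(t)}(x_i-x_j).
$$

It is a linear controller for all gains. With $y_i=x_i+2\dot x_i/b$ it becomes

$$
\dot x_i=\tfrac b2(y_i-x_i),\qquad \dot y_i=\tfrac b2(x_i-y_i)+\tfrac{2a}{b}\sum_{j\in\mathcal N_i(t)}(x_j-x_i),
$$

which is cooperative when $b^2\ge4a(n-1)$.

*Remark 2.* Assumption 3 excludes laws such as $\dot x_i=-x_i$, which enforce an absolute schedule and need no communication. Assumption 2 lets a UAV transmit its whole state and treat every sender differently. It does not let the coefficients themselves depend on past links or received data, so adaptive gains and the algorithms of [6] lie outside the class.

*Rate Problem:* Define the worst-case error

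$$
E(t)=\sup\{\operatorname{diam}x(t):\ \text{admissible network},\ \operatorname{diam}x(0)\le1\}.
$$

A controller *guarantees the rate* $\lambda$ if $E(t)\le\kappa e^{-\lambda t}$ for some finite $\kappa$ and all $t\ge0$. Determine how large $\lambda$ can be.

## IV. LIMITS ON THE RATE OF COORDINATION: MAIN RESULT

Throughout this section, $\delta<T$ and

$$
q=\left\lceil\frac{T}{T-\delta}\right\rceil,\qquad m=\left\lfloor\frac{n-3q-2}{36}\right\rfloor. \tag{3}
$$

### A. Ladder Networks

A *ladder network* consists of a leader $r$, a line of nodes $v_0,\dots,v_{3q}$, and two ladders, numbered $c=0,1$. Each ladder has $K\le m$ layers of 18 nodes. Any remaining nodes hear $v_0$ permanently and are heard by nobody.

For $s\ge1$, the $s$-*blocks* of ladder $c$ are the intervals

$$
\big[\,k2^sT-cT,\ (k+1)2^sT-cT\,\big),\qquad k=0,1,\dots
$$

For $s\ge2$, each $s$-block is the union of two $(s-1)$-blocks. Every layer is assigned a *scale* $s\ge1$. For each $s$-block of its ladder, a nonempty subset of the layer is declared *open* during that block. These open sets are the free variables of the construction.

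The links are as follows.

- The leader hears nobody.
- Every ladder node hears $v_0$. While it is open, it also hears all nodes of the next layer, or the leader if it belongs to the last layer.
- The node $v_{3q}$ hears all nodes in the first layers of both ladders.
- For $0\le\ell<3q$, the node $v_\ell$ hears $v_{\ell+1}$ at time $t$ unless $q$ divides $\lfloor qt/T\rfloor+\ell$.

In-degrees are at most 36, and links switch only at multiples of $T/q$.

**Lemma 1.** *Every ladder network is admissible.*

*Proof.* Ladder 0 switches only at even multiples of $T$, and ladder 1 only at odd multiples. Hence one ladder is constant in the interior of any given window. One open node from each of its layers carries information from $r$ to $v_{3q}$. Each link of the line is on for time $T-T/q\ge\delta$ in the window, so the information reaches $v_0$. Every node outside the line, except $r$, hears $v_0$ permanently. ∎

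We follow information backward in time. Fix a horizon $t>0$. A *trace* is a sequence of nodes $i_0=v_0,i_1,\dots,i_k$ with times $t>t_1>\dots>t_k>0$ such that

$$
i_l\in\mathcal N_{i_{l-1}}(t_l)\cup\{i_{l-1}\},\qquad l=1,\dots,k,
$$

in the network where all ladder nodes are open.

Step $l$ goes from $i_{l-1}$ to $i_l$ and *queries* $i_{l-1}$ at time $t_l$. A *climb* is a step from a layer to the next layer or to $r$. A *stay* is a maximal run of equal consecutive nodes, and its queries are the steps that start from those nodes.

**Lemma 2.** *Every trace has the following properties.*

*(a) A run of consecutive steps from $v_0$ to $v_{3q}$ spans a time greater than $2T$.*

*(b) Between two stays in the same layer, there is a run of steps that leaves $v_0$, passes through the line, enters that ladder, and climbs out of all its lower layers, without returning to $v_0$.*

*Proof.* (a) Let $\theta_0>\dots>\theta_{3q-1}$ be the times of the steps $v_\ell\to v_{\ell+1}$ in one passage, and put $k_\ell=\lfloor q\theta_\ell/T\rfloor+\ell$. Then $k_{\ell+1}\le k_\ell+1$, and no $k_\ell$ is divisible by $q$. The sequence therefore stays below the first multiple of $q$ above $k_0$, which gives $k_{3q-1}\le k_0+q-2$. Hence

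$$
\lfloor q\theta_0/T\rfloor-\lfloor q\theta_{3q-1}/T\rfloor\ge2q+1,
$$

and so $\theta_0-\theta_{3q-1}>2T$.

(b) A trace leaves a ladder node only by climbing or by moving to $v_0$. It must therefore visit $v_0$ between the two stays. After the last such visit, its only route to the layer is through the line and the lower layers. ∎

### B. Arbitrary Linear Controllers

A linear controller can multiply the contribution of a trace by any number, so it is not enough to make the traces that reach $r$ unlikely. We cancel them exactly. The next lemma gives a signed combination of nonempty open sets that looks empty to anyone who inspects only two nodes.

**Lemma 3.** *Let $\mu_k$ be the uniform distribution on the $k$-element subsets $O$ of a layer, and let*

$$
\zeta=\tfrac{81}{68}\,\mu_1-\tfrac14\,\mu_9+\tfrac1{17}\,\mu_{18}.
$$

*Then $\zeta$ has mass 1, $\|\zeta\|=3/2$, and $\|\mu_1-\zeta\|=1/2$. For distinct nodes $u,u'$ of the layer and any $\psi:\{0,1\}^2\to\mathbb R$,*

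$$
\int\psi\big(\mathbf 1[u\in O],\mathbf 1[u'\in O]\big)\,d\zeta(O)=\psi(0,0). \tag{4}
$$

*Proof.* The mass is $(81-17+4)/68$. The two norms are $(81+17+4)/68$ and $(13+17+4)/68$.

The integrand in (4) equals $\psi(0,0)$ plus a linear combination of the two indicators and their product. Under $\mu_k$, each indicator has mean $k/18$, and the product has mean $k(k-1)/306$. These terms integrate to zero under $\zeta$, because

$$
\tfrac{81}{68}-\tfrac94+\tfrac{18}{17}=0,\qquad -\tfrac{72}{4}+\tfrac{306}{17}=0. \qquad ∎
$$

**Theorem 1.** *Let $\delta<T$, $m\ge1$, and $S=\lfloor\sqrt m\rfloor$. Every linear controller satisfies*

$$
E(t)\ \ge\ 4^{-\lceil (t+T)/(2^ST)\rceil}\qquad\text{for all }t>0. \tag{5}
$$

*In particular, $E(t)\ge1/4$ for $t\le(2^S-1)T$, and every guaranteed rate satisfies $\lambda\le2^{-S}\ln4/T$.*

*Proof.* Put $M=S+1$. Each ladder consists of *stages* $s=2,\dots,S$, in this order, followed by one final layer of scale $S$. Stage $s$ consists of $M$ layers of scale $s$. The number of layers is $(S-1)(S+1)+1=S^2\le m$.

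Fix $t>0$ and let $R=\lceil(t+T)/(2^ST)\rceil$. The first $R$ of the $S$-blocks of either ladder cover $[0,t)$. We vary the open sets within these $2R$ blocks and fix all later ones arbitrarily. This gives a finite family of admissible networks.

Take $x_r(0)=1$ and $x_i(0)=0$ for $i\ne r$. By Assumption 3, $x_r(t)=1$.

*Expansion over traces.* The Peano–Baker series for (2) expresses $x_{v_0}(t)$ as an absolutely convergent sum, over node sequences from $v_0$ to $r$, of integrals over $t>t_1>\dots>t_k>0$ of the weights

$$
W=C_{v_0}(t)\,F_{i_0i_1}\big(t_1,\mathcal N_{i_0}(t_1)\big)\cdots F_{i_{k-1}i_k}\big(t_k,\mathcal N_{i_{k-1}}(t_k)\big)\,G_r. \tag{6}
$$

Only traces can have nonzero weight. For a fixed trace, $W$ depends on the open sets only through the status of each queried node at the time of its query. Moreover, $W=0$ if some climb starts from a node that is not open.

*The signed measure.* For each ladder, each stage $s$, and each $s$-block under consideration, place on the corresponding $M$ open sets the measure

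$$
\pi=\mu_1^{\otimes M}-(\mu_1-\zeta)^{\otimes M}.
$$

It has mass 1 and norm at most $1+2^{-M}$. When it is expanded into products of $\mu_1$ and $\zeta$, the term $\mu_1^{\otimes M}$ cancels, so every remaining term contains a factor $\zeta$.

On each open set of a final layer, place $\zeta$. Let $\nu$ be the product of all these measures. It has mass 1. Each $S$-block contributes one factor $\zeta$ and fewer than $2^{S-1}$ factors $\pi$, so

$$
\|\nu\|\le\Big(\tfrac32\,(1+2^{-S-1})^{2^{S-1}}\Big)^{2R}\le\big(\tfrac32\,e^{1/4}\big)^{2R}\le4^R. \tag{7}
$$

*Cancellation.* We claim that $\int W\,d\nu=0$ for every trace that ends at $r$.

An $s$-*ascent* of a ladder is a run of consecutive steps that begins with $v_0\to v_1$, does not return to $v_0$, and ends with the climb out of the last layer of stage $s$. For $s=1$, it ends instead with the step into the first layer. Call an $s$-ascent *fast* if all its times lie in one $s$-block of that ladder. By Lemma 2(a), no 1-ascent is fast.

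Suppose first that the trace contains a fast ascent. Choose one with the smallest $s$, and let $B$ be its block. Then $s\ge2$.

In any layer of stage $s$ of this ladder, at most two different nodes are queried during $B$. Indeed, three would give, by Lemma 2(b), two disjoint $(s-1)$-ascents with all their times in $B$. At most one of them can have times in both halves of $B$. The other would be fast, contrary to the choice of $s$.

The chosen ascent climbs out of every layer of stage $s$ during $B$. Consider $W$ as a function of the open set of one such layer in $B$, with all other open sets fixed. It depends on at most two nodes, and it vanishes when neither is open. By (4), its integral against $\zeta$ is zero. This holds for each of the $M$ layers, so $W$ integrates to zero against every term of the corresponding factor $\pi$. Hence $\int W\,d\nu=0$.

Suppose next that the trace contains no fast ascent. It reaches $r$ by climbing out of a final layer during some $S$-block $B$. Only one node of that layer is queried during $B$, since two would give a fast $S$-ascent by Lemma 2(b). The weight vanishes unless that node is open, so (4) again gives $\int W\,d\nu=0$. This proves the claim.

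*Conclusion.* Since $\nu$ has finite support, we may integrate the series term by term and obtain $\int x_{v_0}(t)\,d\nu=0$. Therefore

$$
1=\int\big(x_r(t)-x_{v_0}(t)\big)\,d\nu\le\|\nu\|\,E(t).
$$

With (7), this proves (5). The bound on $\lambda$ follows by letting $t\to\infty$. ∎

*Remark 3.* The measure $\nu$ does not depend on the controller, and only the coefficients on $[0,t]$ are used. Hence (5) also holds before the terminal time of a design whose gains grow without bound at that time.

*Remark 4.* As in [11], linearization extends the rate bound to some nonlinear laws. Replace the right-hand side of the differential equation in (2) by functions of the same local variables that, for every neighbor set, are continuously differentiable in $(t,z)$ and vanish at $z=0$. Suppose that Assumption 3 holds and that $\operatorname{diam}x(t)\le\kappa e^{-\lambda t}\operatorname{diam}x(0)$ for small offsets on all admissible networks. Letting the offsets tend to zero gives the same two properties for the linearization. Thus $\lambda\le2^{-S}\ln4/T$.

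### C. Cooperative Controllers

For a cooperative controller, traces carry probabilities, and one layer per scale is enough.

**Theorem 2.** *Let $\delta<T$ and $m\ge1$. Every cooperative linear controller satisfies (5) with $S=m$. In particular, every rate that it guarantees satisfies $\lambda\le2^{-m}\ln4/T$.*

*Proof.* Give each ladder $S=m$ layers, with layer $s$ of scale $s$. Take $t$, $R$, and $x(0)$ as in the previous proof. Within the $2R$ blocks under consideration, let each open set be a single node, chosen uniformly and independently. Write $U_B$ for the open node of layer $s$ during the $s$-block $B$, where a block is understood to specify its ladder.

*A random trace.* Choose a positive integrable function $\Lambda$ on $[0,t]$ that bounds the absolute diagonal entries of $F$ for all neighbor sets. Then $I+F/\Lambda$ is stochastic. Let $t_1>t_2>\cdots$ be the finitely many points of a Poisson process of intensity $\Lambda$ on $(0,t)$. The Peano–Baker series for $F+\Lambda I$ shows that the transition matrix of (2) from time $0$ to time $t$ is

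$$
\mathbb E\Big[\big(I+F(t_1)/\Lambda(t_1)\big)\big(I+F(t_2)/\Lambda(t_2)\big)\cdots\Big].
$$

Start a walker at a component of $z_{v_0}$ drawn from $C_{v_0}(t)$, and move it according to these matrices in turn. The UAVs that it visits form a trace. For a given network, $x_{v_0}(t)$ is the probability that this trace reaches $r$.

Generate the starting component and the moves from independent uniform random numbers. Fix these numbers and the Poisson points. The walk is now a function of $U=(U_B)$, and each step uses only the status of the node that it queries.

*Independent search costs.* For each $s$-block $B$, list the nodes of layer $s$ in the order of their first queries during $B$. Append the unqueried nodes in the order of their labels. Let $J_B\in\{1,\dots,18\}$ be the position of $U_B$ in this list.

The map $U\mapsto J=(J_B)$ is injective. Indeed, given $J$, the walk can be replayed step by step. The position of a queried node in its list is determined by the earlier steps, and the node is open exactly when that position is $J_B$. At the end all lists are known, and they determine $U$.

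The domain and codomain have the same finite size, so the map is a bijection. Consequently, the $J_B$ are independent and uniform.

*Counting climbs.* Let $Y_B$ be the number of climbs out of layer $s$ during the $s$-block $B$, and let $B',B''$ be the halves of $B$. For $s=1$, set $Y_{B'}=Y_{B''}=0$. We claim that

$$
Y_B\le\max\{0,\ Y_{B'}+Y_{B''}+2-J_B\}. \tag{8}
$$

Assume $Y_B\ge1$, and count the stays in layer $s$ that have a query in $B$. There are at least $Y_B$ of them at the open node and at least $J_B-1$ at other nodes. If $s\ge2$, every one of them except the first begins with a climb out of layer $s-1$ during $B$. If $s=1$, Lemma 2 allows only one such stay. In both cases,

$$
Y_B+J_B-1\le1+Y_{B'}+Y_{B''},
$$

which proves (8).

Define $\bar Y_B$ by the recursion (8) with equality. Then $Y_B\le\bar Y_B$, and $\bar Y_B$ depends only on the variables $J$ of the blocks contained in $B$ in the same ladder. Let $\phi_s=\mathbb E\,2^{\bar Y_B}$ for an $s$-block $B$, and let $\phi_0=1$. Independence and $\mathbb E\,2^{-J_B}<1/18$ give

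$$
\phi_s\le1+\tfrac4{18}\,\phi_{s-1}^2 .
$$

By induction, $\phi_s\le3/2$. Hence $\mathbb P(\bar Y_B\ge1)\le\phi_s-1\le1/2$.

The $2R$ variables $\bar Y_B$ of the $S$-blocks are independent, so they all vanish with probability at least $4^{-R}$. In that event, the walker never reaches $r$. Averaging over the randomness that was fixed gives

$$
\mathbb E_U\big[x_r(t)-x_{v_0}(t)\big]\ge4^{-R}.
$$

Some admissible network attains at least this value. ∎

*Remark 5.* Theorems 1 and 2 describe growth with $n$, and their constants are not optimized. For moderate $\delta/T$, the time $2^ST$ exceeds $nT$ once $n$ is a few hundred in Theorem 2 and several thousand in Theorem 1.

## V. A LINEAR CONTROLLER WITH A SINGLY EXPONENTIAL RATE

We now show that the order of the exponent in Theorem 2 is attained. The $i$th UAV keeps one scalar $z_{i,A}$ for every set $A\subseteq\{1,\dots,n\}$. The set $A$ acts as a guess of the vehicles on a route that delivers information to $i$. Their order does not need to be guessed, which is what removes the factor $n^{-n}$.

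Let $z_{i,A}(0)=x_i(0)$ and

$$
\dot z_{i,A}=g\sum_{j\in\mathcal N_i(t)\cap A}\big(z_{j,A\setminus\{j\}}-z_{i,A}\big)+\beta\,(x_i-z_{i,A}),\qquad x_i=2^{-n}\sum_Az_{i,A}, \tag{9}
$$

where $g=\ln(2n^2)/\delta$ and $\beta=1/(nT)$. This controller is linear, time-invariant, and cooperative.

**Theorem 3.** *Let $n\ge2$ and $0<\delta\le T$. The controller (9) satisfies*

$$
E(t)\le2e^{-\lambda t},\qquad\lambda=\frac{2^{-n}}{18\,nT}.
$$

*On every admissible network, the pace errors satisfy $|\dot\gamma_i(t)-\dot\gamma_d|\le2gn\,e^{-\lambda t}\operatorname{diam}x(0)$ for almost all $t$.*

*Proof.* Fix $t_0\ge0$. Define a jump process $Z$ with $Z(t_0)=z(t_0)$, driven by independent Poisson clocks.

- The clock of link $(i,j)$ has intensity $g$ while the link is on, and zero otherwise. When it rings, $Z_{i,A}$ is replaced by $Z_{j,A\setminus\{j\}}$ for every $A\ni j$.
- A reset clock has intensity $\beta$. When it rings, every UAV replaces each of its entries by the average of its entries.

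The mean of $Z$ solves (9), so $z=\mathbb EZ$. No jump increases $\operatorname{diam}Z$.

Split $[t_0,t_0+nT]$ into $n$ windows, and choose a $\delta$-spanning tree in each. Let $\mathcal G$ be the event that every chosen link rings in its window and that the first reset occurs at a time $\sigma\in(t_0+nT,t_0+2nT]$. Then

$$
\mathbb P(\mathcal G)\ge(1-n^2e^{-g\delta})\,e^{-1}(1-e^{-1})>\tfrac19 .
$$

Suppose that $\mathcal G$ occurs. Explore backward in time from $\sigma$ to $t_0$, starting with the set $P_i=\{i\}$. Whenever a link $(u,u')$ rings with $u\in P_i$ and $u'\notin P_i$, add $u'$ to $P_i$ with parent $u$.

For any $i\ne j$, the final sets $P_i$ and $P_j$ intersect, by the following argument from [5]. If they are disjoint when the exploration enters a window, the root of that window's tree lies outside one of them. That set then gains a node during the window. Their total size starts at 2, so they cannot remain disjoint through $n$ windows.

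Let $k$ belong to the final set $P_i$. Let $i=u_0,u_1,\dots,u_p=k$ be its chain of ancestors, with discovery times $\sigma=s_0>s_1>\dots>s_p$. Put $A_l=\{u_{l+1},\dots,u_p\}$.

For $l<p$, no link $(u_l,u)$ with $u\in A_l$ rings during $(s_{l+1},s_l)$, since the exploration would then have found $u$ before reaching time $s_{l+1}$. Hence

$$
Z_{u_l,A_l}(s_l^-)=Z_{u_{l+1},A_{l+1}}(s_{l+1}^-).
$$

The entry $Z_{k,\emptyset}$ changes only at resets. It follows that $Z_{i,A_0}(\sigma^-)=z_{k,\emptyset}(t_0)$.

Taking $k\in P_i\cap P_j$, we see that the averages formed by $i$ and $j$ at time $\sigma$ share one of their $2^n$ terms. Thus, on $\mathcal G$,

$$
\operatorname{diam}Z(\sigma)\le(1-2^{-n})\operatorname{diam}z(t_0).
$$

Since the diameter is convex,

$$
\operatorname{diam}z(t_0+2nT)\le\mathbb E\operatorname{diam}Z(t_0+2nT)\le\big(1-2^{-n}/9\big)\operatorname{diam}z(t_0).
$$

The diameter of $z$ is nonincreasing, so iteration gives $\operatorname{diam}z(t)\le2e^{-\lambda t}\operatorname{diam}x(0)$. The two conclusions follow from $\operatorname{diam}x\le\operatorname{diam}z$ and $|\dot x_i|\le gn\operatorname{diam}z$. ∎

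*Remark 6.* The controller (9) stores and transmits $2^n$ numbers per vehicle. Its purpose is to locate the limit of the cooperative class, and it is not proposed for implementation.

## VI. CONCLUSION

Let $\lambda_{\rm lin}$ and $\lambda_{\rm coop}$ be the suprema of the rates guaranteed by linear and by cooperative linear controllers under Assumptions 1–3. For fixed $\delta/T<1$ and $n\to\infty$, we have shown that

$$
\frac{2^{-n}}{18n}\le T\lambda_{\rm coop}\le2^{-n/36+O(1)},\qquad T\lambda_{\rm coop}\le T\lambda_{\rm lin}\le2^{-\sqrt n/6+O(1)} .
$$

The rate certified in [3] can therefore be improved to a single exponential, and no cooperative controller does better than a single exponential. No controller of the form (2) that lets an isolated vehicle keep its pace achieves the polynomial coordination time available to nonlinear algorithms. It remains open whether a linear controller that is not cooperative can guarantee a rate of $2^{-o(n)}/T$.
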